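\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lemma}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{obs}[dfn]{Observation}
\newtheorem{cor}[dfn]{Corollary}
\newcommand{\Var}{\mathrm{Var}}

\title{Possible Rows of the Knowledge Compilation Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Knowledge Compilation Map describes a representation language by its \emph{row}, which records which of eight standard queries and eight standard transformations it supports in polynomial time. \v{C}epek and Gli\v{s}i\'{c} observed that the Boolean Nearest Neighbor (BNN) language has an unusual row, with clausal entailment but without conditioning. We ask which rows can occur at all. We consider languages with polynomial-time evaluation into which terms, clauses and truth tables translate in polynomial time. Unless P=NP, a short list of elementary rules leaves 296 of the $2^{16}$ candidates. We prove that, under the randomized Exponential Time Hypothesis, at least 295 of them occur. One row remains open, so the only rule that can be missing is that forgetting, bounded conjunction and negation together give model counting. We also complete the row of BNN, unconditionally: contrary to a conjecture of \v{C}epek and Gli\v{s}i\'{c}, forgetting one variable can turn four prototypes into exponentially many.
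\end{abstract}

\section{Introduction}

A Boolean function can be stored as a formula, a decision diagram, a circuit or a list of vectors, and the choice determines what can be done with it efficiently. The Knowledge Compilation Map (KCM) of Darwiche and Marquis~\cite{KCM} compares representation languages by their succinctness and by sixteen operations. Adding a language to the map means, among other things, filling in a row of sixteen entries. This has been done for many languages, including pseudo-Boolean constraints~\cite{pbc}, switch lists~\cite{SL} and, in~\cite{CG}, the following one. We write $\mathcal B=\{0,1\}$ and $d_H$ for the Hamming distance.

\begin{dfn}[\cite{NNR}]
A \textup{BNN representation} of $f:\mathcal B^n\to\mathcal B$ is a pair $(P,N)$ of disjoint sets of positive and negative \textup{prototypes} in $\mathcal B^n$, not both empty, such that all prototypes nearest to a model of $f$ are positive and all prototypes nearest to a non-model are negative.
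\end{dfn}

\v{C}epek and Gli\v{s}i\'{c}~\cite{CG} found that \textbf{BNN} supports clausal entailment but not conditioning, although the usual algorithm for the former is built on the latter. They singled this out as an exceptional combination. It raises a question about the map itself: \emph{which combinations of queries and transformations are possible?}

Some dependencies among the operations are well known. They are used in the proofs of~\cite{KCM} and are stated for general languages by Fargier, Marquis and Niveau~\cite{FMN}. The recent Tractable Circuit Zoo~\cite{zoo} proves such rules sound and applies them mechanically to fill in its tables. We know of no earlier result on whether the rules are complete. Independence has been shown by individual examples, such as \textbf{BNN} and compressed sentential decision diagrams~\cite{VD}.

We answer the question up to a single row, for languages in the sense of Definition~\ref{dfn: lang}. The rules of Section~\ref{sec: rows} admit 296 rows. Assuming the randomized Exponential Time Hypothesis, we construct a language for 295 of them (Theorem~\ref{thm: main}). For example, under this hypothesis there are languages that support
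\begin{itemize}
\item all eight queries, forgetting and negation, but not conditioning;
\item model counting, conditioning, forgetting and negation, but not equivalence;
\item sentential entailment, conditioning, forgetting, bounded conjunction and bounded disjunction, but not model counting.
\end{itemize}
The second example shows that an equivalence test for \textbf{FBDD} or \textbf{d-DNNF} cannot follow merely from their support of the other standard operations. Our languages are built to prove independence, not for practical use. They use padding and are not closed under renaming of variables.

We also settle the one entry left open in~\cite{CG}, where it is conjectured that \textbf{BNN} supports both conditioning on one variable and forgetting one variable. The first half of the conjecture is true and the second is false.

\section{Definitions and Recent Results}

Variables are named by strings, logarithms are binary, and $|x|$ is the number of ones in a vector $x$. A function is \emph{antitone} if its negation is monotone.

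\begin{dfn}\label{dfn: lang}
A \textup{language} is a set of strings, called \textup{sentences}. Each sentence $\alpha$ denotes a Boolean function of a finite set $\Var(\alpha)$ of variables. We require that
\begin{enumerate}[label=(\alph*)]
\item $\Var(\alpha)$ and the value of $\alpha$ on a given assignment are computable in polynomial time;
\item terms, clauses and truth tables can be translated into equivalent sentences in polynomial time.
\end{enumerate}
\end{dfn}

This is the general notion of~\cite{FMN,zoo} with requirements (a) and (b) added. Every language in the tables of~\cite{CG} qualifies except \textbf{MODS}, in which long clauses are too large. Algorithms need only work on sentences. As for \textbf{d-DNNF} and \textbf{BNN}, we do not ask that sentences be easy to recognize.

We use the sixteen operations of~\cite{KCM}.
\begin{itemize}
\item The \emph{queries} are consistency (CO), validity (VA), entailment of a clause (CE), being implied by a term (IM), equivalence (EQ), sentential entailment (SE), model counting (CT) and model enumeration (ME). Models are taken over $\Var(\alpha)$, and ME may use time polynomial in the length of $\alpha$ and the number of models.
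\item The \emph{transformations} are conditioning on a term (CD), forgetting a set of variables (FO), forgetting one variable (SFO), conjunction and disjunction of a list ($\wedge$C, $\vee$C) or of two sentences ($\wedge$BC, $\vee$BC), and negation ($\neg$C). Forgetting is existential quantification.
\end{itemize}
The \emph{row} of a language is the set of operations it supports in polynomial time.

The \emph{randomized Exponential Time Hypothesis} (rETH) says that, for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\varepsilon n})$. It implies the deterministic hypothesis ETH and NP $\ne$ RP. We shall use three known theorems.

\begin{thm}[\cite{VV}]\label{thm: vv}
Unless \textup{NP=RP}, no polynomial-time algorithm finds the model of every CNF that has exactly one model.
\end{thm}

\begin{thm}[\cite{CM}, Theorem 1.2]\label{thm: cm}
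Assume ETH. Given an $n$-vertex graph whose edges have $k$ colors, the matchings with exactly one edge of each color cannot be counted in time $g(k)n^{O(1)}$ for any computable $g$.
\end{thm}

\begin{thm}[\cite{Bra}]\label{thm: bra}
There is a constant $c$ with the following property. For a circuit of size $s\ge4$ and depth $d$ with negations and unbounded fan-in $\wedge,\vee$ gates, the acceptance probability under any $(\log s)^{cd^2}$-wise independent distribution is within $1/10$ of that under the uniform distribution.
\end{thm}

We also need the Reed--Muller code of order $r\ge1$ and length $n=2^{2r+1}$~\cite{MS}. It is self-dual and has minimum distance $2^{r+1}\geq\sqrt n+1$. Thus a random codeword is $\lceil\sqrt n\rceil$-wise independent, and codewords form at most a $2^{-\min(j,\sqrt n)}$ fraction of any $j$-dimensional subcube. The projection of the code onto suitable $2^{r+1}$ coordinates consists of all vectors of even weight.

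\section{Rows}\label{sec: rows}

In this section we list the rules, state the main theorem and describe the construction behind it.

\begin{dfn}
A set of operations is \textup{admissible} if it obeys the following rules.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\upshape
\item SE implies EQ, CE and IM. Each of EQ and CT implies CO and VA. CE implies ME, ME implies CO, and IM implies VA.
\item FO implies SFO and CE. Also, $\wedge$C implies $\wedge$BC, and $\vee$C implies $\vee$BC.
\item CO together with either CD or $\wedge$BC implies CE. VA together with either CD or $\vee$BC implies IM.
\item In the presence of $\neg$C, each of the pairs (CO, VA), (CE, IM), ($\wedge$BC, $\vee$BC) and ($\wedge$C, $\vee$C) is present or absent as a whole.
\item Either of EQ, CT together with either of $\wedge$BC, $\vee$BC implies SE. So do CO, $\wedge$BC and $\neg$C together.
\item CD and $\vee$BC together imply SFO. FO and $\wedge$BC together imply CD.
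\item CO excludes $\wedge$C, and VA excludes $\vee$C.
\end{enumerate}
\end{dfn}

The arguments for these rules are standard~\cite{KCM,FMN,zoo}.

\begin{prop}\label{prop: sound}
Unless \textup{P=NP}, the row of every language is admissible.
\end{prop}
\begin{proof}
For (R1), terms, clauses and constants are available as sentences. CE gives ME by backtracking, and ME gives CO by running the enumerator for the time it is allowed when there are no models. For (R2), a sentence entails a non-valid clause $C$ exactly when, after forgetting all variables outside $C$, it is false on the assignment falsifying $C$. For (R3), condition on or conjoin the term $\neg C$; the second part is dual. Rule (R4) is De Morgan duality.

For (R5), $\alpha\models\beta$ is equivalent to each of $\alpha\wedge\beta\equiv\alpha$, $\alpha\vee\beta\equiv\beta$ and $\alpha\wedge\neg\beta\equiv0$. The first two can also be tested by comparing proportions of models. Rule (R6) follows from $\exists z.\alpha\equiv(\alpha|z)\vee(\alpha|\neg z)$ and $\alpha|\gamma\equiv\exists\Var(\gamma).(\alpha\wedge\gamma)$. A violation of (R7) would decide satisfiability of CNFs or validity of DNFs.
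\end{proof}

Table~\ref{tab: count} counts the admissible sets. A set of queries is given by an initial segment of (CO, ME, CE), an initial segment of (VA, IM), and its intersection with \{EQ, SE, CT\}. For example, with no transformations there are $12$ sets for which this intersection is empty, $6\cdot3$ further sets without SE, and $2$ with SE.

\begin{table}[htb]
\centering
\begin{tabular}{l||c|c|c|c|c|c||c}
 & none & SFO & FO & CD & CD, SFO & CD, FO & total\\\hline\hline
none & 32&32&11&9&9&7&100\\
$\wedge$BC & 8&8&0&6&6&4&32\\
$\wedge$C & 3&3&0&2&2&0&10\\
$\vee$BC & 10&10&4&0&6&4&34\\
$\vee$C & 4&4&1&0&2&1&12\\
$\wedge$BC, $\vee$BC & 6&6&0&0&6&4&22\\
$\wedge$BC, $\vee$C & 2&2&0&0&2&1&7\\
$\wedge$C, $\vee$BC & 2&2&0&0&2&0&6\\
$\wedge$C, $\vee$C & 1&1&0&0&1&0&3\\\hline
$\neg$C & 15&15&6&7&7&6&56\\
$\neg$C, $\wedge$BC, $\vee$BC & 3&3&0&0&3&2&11\\
$\neg$C, $\wedge$C, $\vee$C & 1&1&0&0&1&0&3
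\end{tabular}
\caption{The 296 admissible sets, counted by their transformations. FO, $\wedge$C and $\vee$C are understood to include SFO, $\wedge$BC and $\vee$BC, respectively.}
\label{tab: count}
\end{table}

Let $\Sigma^*$ consist of all operations except CT, $\wedge$C and $\vee$C. It is the only admissible set that contains FO, $\wedge$BC and $\neg$C but not CT.

\begin{thm}\label{thm: main}
Assume rETH. Every admissible set other than $\Sigma^*$ is the row of a language.
\end{thm}

\begin{cor}
Assume rETH. Let $A$ be a set of operations and let $o$ be an operation other than \textup{CT}. Every language supporting $A$ supports $o$ if and only if this follows from \textup{(R1)--(R7)}.
\end{cor}
\begin{proof}
One direction is Proposition~\ref{prop: sound}. For the other, take an admissible set containing $A$ but not $o$. If it is $\Sigma^*$, add CT to it. Now apply Theorem~\ref{thm: main}.
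\end{proof}

The proof of Theorem~\ref{thm: main} starts from a very tractable language. Divide the variable names into two infinite, easily recognized classes, \emph{reserved} and \emph{ordinary}.

\begin{dfn}
A \textup{constraint} is a literal or a linear equation over $\mathbb F_2$ in reserved variables (possibly in none). A \textup{test} is a conjunction of constraints. It is \textup{narrow} if it is a term or a single equation. A sentence of \textbf{TEST} consists of tests with $q_1,\dots,q_t\ge1$ constraints and a truth table that is applied to their $t$ values. It is padded to length at least $\prod_i(q_i+1)$.
\end{dfn}

A \emph{cell} of a list of tests is obtained by requiring, for each test, either that it holds or that one specified constraint in it fails. The $\prod_i(q_i+1)$ cells cover all assignments, and every test is constant on every cell. A nonempty cell is described by a term on the ordinary variables and a linear system on the reserved ones.

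\begin{lemma}\label{lem: test}
\begin{enumerate}[label=(\alph*)]
\item \textbf{TEST} supports all queries and \textup{CD, SFO, $\wedge$BC, $\vee$BC, $\neg$C}. Its sublanguage with narrow tests supports these operations and \textup{FO}.
\item If clauses with two ordinary variables are also allowed as constraints, the first sentence of (a) remains true for all operations but \textup{CT}.
\end{enumerate}
\end{lemma}
\begin{proof}
Conditioning acts on the constraints, negation acts on the table, and the binary operations concatenate the lists of tests. For CO we inspect the cells, using Gaussian elimination and, in (b), a 2-SAT algorithm. Rules (R1), (R5) and (R6) then give everything except CT and FO.

For CT, count the solutions of each of the $2^t$ conjunctions of tests and use inclusion--exclusion. To forget variables $y$ and keep variables $x$, split every narrow test into an \emph{$x$-part} and a \emph{$y$-part}, of which it is the conjunction or the sum modulo two. The result is a function of the $x$-parts. Its table is found by running through the nonempty cells of the $y$-parts.
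\end{proof}

We also use the language $\mathbf{AFF}[\vee]$ of disjunctions of linear systems over $\mathbb F_2$ in arbitrary variables~\cite{FM}. By Gaussian elimination and distributivity it supports CE, CD, FO, $\wedge$BC and $\vee$C. The language $\neg\mathbf{AFF}[\vee]$ of their negations therefore supports IM, CD, $\vee$BC, $\wedge$C and SFO. Listing cells translates \textbf{TEST} into both.

Our languages will be generated by a stock of functions. The following \emph{standard generators}, written as \textbf{TEST} sentences on pairwise disjoint sets of reserved variables, serve to rule out transformations:
\begin{itemize}
\item $P_n=x_1\oplus\dots\oplus x_n$;
\item $G_n=z_1\wedge\dots\wedge z_n\wedge(x_1\oplus\dots\oplus x_n)$;
\item $U_n=(z\wedge(x_1\oplus\dots\oplus x_n))\vee(\neg z\wedge(y_1\oplus\dots\oplus y_n))$;
\item $H_n=C_1\wedge\dots\wedge C_n$, where the $C_i$ are disjoint positive clauses of $n^3$ variables each;
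\item only for rows without FO, the indicator $R_n$ of the Reed--Muller code above.
\end{itemize}
All but $R_n$ use narrow tests. The length of $H_n$ is $2^{O(n\log n)}$, and the other lengths are polynomial in $n$.

To rule out queries we use a set $\mathcal G$ of \emph{added generators}, which can be evaluated in polynomial time. Each of them, or each designated pair, has its own ordinary variables, whose names contain its description. Infinitely many variables belong to no generator.

\begin{dfn}
Let $\Sigma$ be admissible and let $K\ge4$ be a sufficiently large absolute constant. An \textup{expression} is a tree whose leaves are generators or \textup{basic leaves} (terms, clauses and truth tables), and whose inner nodes are transformations from $\Sigma$. The \textup{weight} of a leaf is its length, which we take to be at least $2$. A node whose label has length $\ell$ and whose children have weights $w_1,\dots,w_j$ has weight $(\ell+w_1+\dots+w_j)^K$. The sentences of $L(\Sigma,\mathcal G)$ are the expressions, each padded to its weight.
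\end{dfn}

The variables of an expression are those variables of its leaves that are not removed on the way to the root. By construction, $L(\Sigma,\mathcal G)$ supports the transformations in $\Sigma$. From now on $w$ and $d$ denote the weight and the depth of an expression. Since $w\ge2^{K^d}$,
\begin{equation}\label{eq: depth}
4^d\le K^d\le\log w.
\end{equation}

\begin{lemma}\label{lem: translate}
Suppose that a language $M$ supports the transformations used in a class of expressions, and that their leaves translate into $M$ in polynomial time. If $K$ is large enough, then these expressions translate into $M$ in time $w^{O(1)}$.
\end{lemma}
\begin{proof}
Let the algorithms involved run in time $m^c$ on inputs of length $m$, and let $K\ge c$. By induction the translation has length at most $w^c$, since $(\ell+\sum_i w_i^c)^c\le(\ell+\sum_iw_i)^{c^2}\le w^c$.
\end{proof}

We apply this lemma to finitely many languages, so one $K$ suffices. Three more ways of rewriting an expression follow directly by induction.

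\begin{obs}\label{obs: forms}
Let $e$ be an expression.
\begin{enumerate}[label=(\alph*)]
\item \textup{(Unfolding.)} Suppose \textup{FO} $\notin\Sigma$. Replace each $\exists z.e'$ by $(e'|z)\vee(e'|\neg z)$ and push all conditioning to the leaves. This gives a formula of depth at most $d$ over at most $w$ restricted leaves.
\item \textup{(Prenex form.)} Suppose $\Sigma$ contains none of \textup{$\neg$C, $\wedge$C, $\vee$C}. Replace each $e'|\gamma$ by $\exists\Var(\gamma).(e'\wedge\gamma)$ and rename bound variables within their classes. This gives $e\equiv\exists y.\Phi(x,y)$, where $\Phi$ is an $\wedge,\vee$-formula with at most $2^{d+1}$ atoms, each a renamed leaf or a term. The product of the original lengths of the atoms is at most $w$. The same product bound holds for the unfolding, when it is defined.
\item \textup{(Chains.)} The \textup{chain} of a leaf is obtained by applying to it only the unary operations on its path to the root. If \textup{$\wedge$BC} $\notin\Sigma$, then $e$ is the disjunction of its chains. If \textup{$\vee$BC} $\notin\Sigma$, then $e$ implies each of its chains, and it is their conjunction if also \textup{SFO} $\notin\Sigma$.
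\end{enumerate}
\end{obs}

In (c), rule (R4) ensures that an expression containing a negation is a single chain. The chain of a basic leaf is again a term, a clause or a truth table.

If $L(\Sigma,\mathcal G)$ supports the queries in $\Sigma$, then it is a language in the sense of Definition~\ref{dfn: lang}. Its sentences are evaluated by unfolding if FO $\notin\Sigma$, and by the CE algorithm otherwise.

\section{Transformations}

We begin with the two transformations that were open for \textbf{BNN}. For a BNN representation $(P,N)$, put $D(a)=d_H(a,P\cup N)$.

\begin{prop}
A BNN representation with $m$ prototypes and $n$ variables can be conditioned on one variable in polynomial time, using at most $nm$ prototypes.
\end{prop}
\begin{proof}
To fix the first variable to $b$, take as prototypes all $y\in\mathcal B^{n-1}$ with $D(b,y)\le1$, labeled by $f(b,y)$. Each old prototype accounts for at most $n$ of them.

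Let $x$ be any other vector. Every new prototype has distance at least $D(b,x)-1$ from $x$. This distance is attained on a shortest path from $(b,x)$ to $P\cup N$ that changes the first variable last, if at all. Hence, if $y$ is a new prototype nearest to $x$, an old prototype nearest to $(b,y)$ is also nearest to $(b,x)$. Therefore $f(b,y)=f(b,x)$.
\end{proof}

\begin{thm}
\textbf{BNN} does not support \textup{SFO}. For every $k\ge1$ there is a function of $2k+2$ variables with four prototypes that needs at least $\binom{2k}{k}$ prototypes after one variable is forgotten.
\end{thm}
\begin{proof}
For $x\in\mathcal B^{2k}$, let $f(v,z,x)=1$ if the bit $v$ equals the majority of the $2k+1$ bits $(z,x)$. The four vectors in which $(z,x)$ is constant represent $f$. The function $g=\exists z.f$ satisfies
\[
g(1,x)=1\iff|x|\ge k,\qquad g(0,x)=1\iff|x|\le k.
\]
Consider any representation of $g$. Adjacent vectors $a,b$ with different values satisfy $D(a)=D(b)$, since otherwise they would share a nearest prototype. (The case $D(a)=0$ is Proposition~4.1 of~\cite{Ant}.)

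Two consecutive layers of the hypercube induce a connected graph. So $D$ has one value $r_1$ on all vectors $(1,x)$ with $|x|\in\{k-1,k\}$, and one value $r_0$ on all $(0,x)$ with $|x|\in\{k,k+1\}$. Flipping $v$ changes $g$ whenever $|x|\ne k$. Thus $D(0,x)=r_1$ for $|x|=k-1$, and $D(1,x)=r_0$ for $|x|=k+1$.

Choose $v$ with $r_v=\min(r_0,r_1)$, and let $|x|=k$. On every neighbor of $(v,x)$ the value of $D$ is $r_0$ or $r_1$, so no neighbor is closer to the prototypes than $(v,x)$. Hence $(v,x)$ is itself a prototype.
\end{proof}

Together with~\cite{CG}, this shows that the row of \textbf{BNN} is \{CO, VA, CE, IM, ME, $\neg$C\} unless P=NP.

We return to $L(\Sigma,\mathcal G)$. Call a family of functions \emph{shallow} if it has circuits of size $2^{(\log n)^{O(1)}}$ and depth $O(\log\log n)$. By Theorem~\ref{thm: bra}, such circuits are fooled by $n^{o(1)}$-wise independence. Applying this to a random model of a parity, and to a random codeword, gives the following.

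\begin{obs}\label{obs: shallow}
No shallow function agrees with a parity of at least $\sqrt n$ variables, or with its negation, on a $1-o(1)$ fraction of inputs. No shallow function accepts a $1-o(1)$ fraction of inputs while rejecting all models of $R_n$. In particular, $R_n$ is not shallow.
\end{obs}

The next lemma also applies in the presence of FO.

\begin{lemma}\label{lem: bounded}
If $\Sigma$ contains none of \textup{$\neg$C, $\wedge$C, $\vee$C}, then $L(\Sigma,\mathcal G)$ supports neither \textup{$\neg$C} nor \textup{$\vee$C}. If also \textup{$\vee$BC} $\notin\Sigma$, it does not support \textup{$\vee$BC}.
\end{lemma}
\begin{proof}
Let $e$ have weight $2^{O(n\log n)}$ and prenex form $\exists y.\Phi$. By \eqref{eq: depth}, $\Phi$ has $o(n)$ atoms, and its truth tables contain $o(n^3)$ variables in total. Let $a_i$ assign $0$ to the variables of $C_i$ and $1$ to all other free variables.

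Suppose that $e(a_i)=1$ and that flipping any one variable of $C_i$ makes $e$ false. Fix $y$ with $\Phi(a_i,y)=1$, and select a true literal in every true clause atom. Some variable $u$ of $C_i$ is neither selected nor in a truth table. Flipping $u$ falsifies no clause atom and no truth table. It falsifies no generator either, because $H_n$ is monotone and no other generator contains $u$. So some true term atom contains $\neg u$. This atom is false under every $a_j$ with $j\ne i$, for every $y$.

If $e\equiv\neg H_n=\bigvee_i\neg C_i$, we obtain $n$ different atoms, which is too many. This excludes $\neg$C and $\vee$C. If $\vee$BC $\notin\Sigma$ and $e\equiv\neg C_1\vee\neg C_2$, then $\Phi$ is a conjunction. The atom obtained from $a_1$ then gives $e(a_2)=0$, a contradiction.
\end{proof}

\begin{thm}\label{thm: trans}
Assume \textup{P $\ne$ NP}. If $L=L(\Sigma,\mathcal G)$ supports the queries in $\Sigma$, then it supports no transformation outside $\Sigma$.
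\end{thm}
\begin{proof}
For each missing transformation we either apply the rules to $L$, or name a result of the transformation that has no expression $e$ of polynomial weight. When we unfold $e$, we set to $0$ all variables outside the generators under discussion. The other generators then become constants, and the basic leaves are shallow.

\emph{Case FO $\notin\Sigma$.} In the unfolding, replace by $0$ every restriction of $R_n$ with more than $\log^2n$ free variables. The resulting function $\tilde e$ is shallow. It differs from $e$ on at most a $w2^{-\log^2n}=o(1)$ fraction of inputs. By Observation~\ref{obs: shallow}, $e$ cannot be the even-weight projection of $R_n$.

\emph{Case $\neg$C $\notin\Sigma$.} If FO $\notin\Sigma$, then $\tilde e$ implies $e$, as there are no negation nodes. So $e\not\equiv\neg R_n$ by Observation~\ref{obs: shallow}. If FO $\in\Sigma$, then CO $\in\Sigma$ and $\wedge$C $\notin\Sigma$. Use (R4) and (R7) if $\vee$C $\in\Sigma$, and Lemma~\ref{lem: bounded} otherwise.

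\emph{Cases $\wedge$C $\notin\Sigma$ and $\vee$C $\notin\Sigma$.} If FO $\in\Sigma$, then (R7) excludes $\wedge$C. It also excludes $\vee$C if $\neg$C $\in\Sigma$, and Lemma~\ref{lem: bounded} does so otherwise.

Let FO $\notin\Sigma$. Under every assignment to the variables of all generators, $e$ has a DNF with at most $w$ terms if $\wedge$C $\notin\Sigma$, and a CNF with at most $w$ clauses if $\vee$C $\notin\Sigma$. Both claims follow by one induction. Each step adds sizes or multiplies two of them, and negation is available only when the two hypotheses coincide. Now take $\bigwedge_{i\le n}(x_i\oplus y_i)$ on variables outside all generators. It is a conjunction of $2n$ clauses and needs $2^n$ terms. For $\vee$C, take its negation.

\emph{Case $\wedge$BC $\notin\Sigma$.} Let $e\equiv P_n\wedge P_{n+1}$. It is the disjunction of its chains. The chain of a generator misses all variables of one of the two parities and implies $e$, so it is inconsistent. The remaining chains give a DNF of polynomial size for $e$, which is impossible.

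\emph{Case $\vee$BC $\notin\Sigma$.} If $\neg$C $\in\Sigma$, use the previous case and (R4). If $\neg$C and $\wedge$C are both absent, use Lemma~\ref{lem: bounded}. Otherwise $\wedge$C $\in\Sigma$, so FO $\notin\Sigma$. Let $e\equiv R_n\vee R_{4n}$. The chain of a leaf $R_n$ or $R_{4n}$ is implied by $e$ and involves only one of the two codes, so it is valid. It arises by forgetting at most $d$ variables in a restriction of the code. That restriction has density at least $2^{-d}$, and hence at most $d$ free variables. So $e$ is shallow. Fixing the variables of $R_{4n}$ to a non-codeword contradicts Observation~\ref{obs: shallow}.

\emph{Case CD $\notin\Sigma$.} If FO $\notin\Sigma$, let $e$ be the parity obtained by setting all $z_i=1$ in $G_n$. In the unfolding, each copy of $G_n$ has at most $d<n$ fixed variables, so it vanishes when all free $z_i$ are set to $0$. This makes the parity shallow.

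If FO $\in\Sigma$, then $\wedge$BC $\notin\Sigma$ by (R6). Let $e\equiv P_n|\neg x_1$. A chain of $P_n$ is $P_n$, $\neg P_n$ or a constant. So no consistent chain of a generator implies $e$, and $e$ would have a DNF of polynomial size.

\emph{Case SFO $\notin\Sigma$.} If CD $\notin\Sigma$, let $e\equiv\exists z_1.G_n$. No leaf is restricted in the unfolding. Setting $z_1=0$ and the other $z_i=1$ makes a parity shallow.

If CD $\in\Sigma$, then $\vee$BC $\notin\Sigma$ by (R6), and $e$ is the conjunction of its chains. Let $e\equiv\exists z.U_n$, the disjunction of two parities. Once the value of $z$ is determined, a chain of $U_n$ ignores one of the blocks $x,y$, and that block can be chosen to satisfy $e$. So this chain is valid, and so are the chains of other generators. Thus $e$ has a CNF of polynomial size, which is impossible.
\end{proof}

\section{Queries}

It remains to choose $\mathcal G$ so that exactly the queries in $\Sigma$ are supported. We assume rETH throughout this section. We first describe the added generators.

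The first family separates counting from equivalence. A function is changed so that almost no subcube count is affected, and the changes that do affect a given subcube can be found by list decoding. The decoding problem is the one studied by Elias~\cite{Eli}, in which one of three symbols is excluded at each position.

\begin{lemma}\label{lem: eq}
From a 3-CNF $\varphi$ with $n$ variables one can construct, in time $2^{O(\sqrt n)}$, two monotone functions that are equivalent if and only if $\varphi$ is unsatisfiable. The models of either function in any given subcube can be counted in time polynomial in its number of variables.
\end{lemma}
\begin{proof}
We may assume $n=h^2$. Cut an assignment $a$ into blocks $a^1,\dots,a^h\in\mathcal B^h\subseteq\mathbb F_3^h$. Let $c(a)\in\mathbb F_3^m$, where $m=h3^h+n$, list the values $\langle a^j,u\rangle$ for all $j\le h$ and $u\in\mathbb F_3^h$, followed by $a$ itself. Let $Q_a\subseteq\mathcal B^m$ be the subcube in which $x_i$ is free if $c(a)_i=2$ and is fixed to $c(a)_i$ otherwise. These subcubes are pairwise disjoint. Obtain $f$ from the parity on $\mathcal B^m$ by negating it on $Q_a$ for every model $a$ of $\varphi$. Then $f$ is the parity exactly when $\varphi$ is unsatisfiable.

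Given a subcube $C$, put $b_i=2$ if $x_i$ is free in $C$, and otherwise let $b_i$ be the opposite of its fixed value. If $c(a)_i=b_i$ for some $i$, then $C\cap Q_a$ is empty or has a free coordinate. In both cases the negation on $Q_a$ leaves the count in $C$ unchanged.

So $a$ matters only if $\langle a^j,u\rangle\ne b_{j,u}$ for all $j$ and $u$. With $\omega=e^{2\pi\mathrm i/3}$, this gives
\[
\operatorname{Re}\Big(3^{-h}\sum_{u\in\mathbb F_3^h}\omega^{\,b_{j,u}-\langle a^j,u\rangle}\Big)=-\frac12 .
\]
By Parseval's identity for $u\mapsto\omega^{b_{j,u}}$, at most four values of $a^j$ satisfy this equation. Exhaustive search in each block therefore leaves at most $4^h$ assignments $a$. We test each against $\varphi$ and correct the count of the parity accordingly. The time is $2^{O(h)}=m^{O(1)}$.

Finally, make both $f$ and the parity monotone by the usual dual-rail construction. For a function $F$, let $\hat F(x,x')$ be $0$ if some pair $(x_i,x_i')$ is $00$. Otherwise let it be $1$ if some pair is $11$, and $F(x)$ if there is no such pair. In a subcube, the models containing a pair $11$ are counted by a difference of two products. The other models correspond to the models of $F$ in a subcube, possibly empty.
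\end{proof}

We call these two functions a \emph{parity pair}. Parity pairs make EQ intractable under ETH. Two more families do the same for SE and CT.

A \emph{read-once pair} has a variable $y_o$ for each occurrence $o$ of a literal in a CNF $\varphi$. It consists of the antitone read-once formulas
\[
\bigwedge_{C\in\varphi}\ \bigvee_{o\in C}\neg y_o
\qquad\text{and}\qquad
\bigvee_{x\in\Var(\varphi)}\Big(\bigvee_{o\text{ of }x}\neg y_o\Big)\wedge\Big(\bigvee_{o\text{ of }\neg x}\neg y_o\Big).
\]
The first says that an occurrence is selected in every clause, and the second that two selected occurrences clash. So the first entails the second exactly when $\varphi$ is unsatisfiable. Reductions of this kind appear in~\cite{EMR}.

A \emph{matching function} has a variable for each edge of a graph whose edges have $k$ colors. A \emph{group} is the set of edges at one vertex or the set of edges of one color. The function says that no group contains two true variables, so it is an antitone 2-CNF. We pad it to length at least $2^{2^k}$. A polynomial-time CT algorithm, combined with inclusion--exclusion over sets of colors, would contradict Theorem~\ref{thm: cm}.

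\begin{lemma}\label{lem: antitone}
Suppose that $\Sigma$ contains none of \textup{$\neg$C, $\wedge$C, $\vee$C} and that all added generators are antitone. Then $L(\Sigma,\mathcal G)$ supports \textup{CE} and \textup{IM}. If \textup{FO} $\in\Sigma$ and all added generators are matching functions, it also supports \textup{SE}.
\end{lemma}
\begin{proof}
Write $e\equiv\exists y.\Phi(x,y)$, using the prenex form if FO $\in\Sigma$ and the unfolding, with $y$ empty, otherwise. The atoms other than added generators are \textbf{TEST} sentences. By Observation~\ref{obs: forms}, their tests together have $w^{O(1)}$ cells. If $y$ is nonempty, these tests are narrow and split into $x$-parts and $y$-parts.

In every nonempty cell of the $y$-parts, choose a point $y^\circ$ in which all unforced ordinary variables are $0$. Replacing $y$ by the point $y^\circ$ of a cell containing it preserves the tests and falsifies no added generator. Hence
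\begin{equation}\label{eq: min}
e(x)\equiv\bigvee_{y^\circ}\Phi(x,y^\circ).
\end{equation}
On a cell of the $x$-parts, $e$ is thus an antitone function of the ordinary variables alone. To decide whether $e$ has a model, or a non-model, in a given subcube, intersect the subcube with each cell. Then evaluate \eqref{eq: min} at a point with least, or greatest, ordinary part. This gives CE and IM.

To test $e'\models e$, let $\Phi'$ be the quantifier-free part of the prenex form of $e'$, and regard its bound variables as part of $x$. We look for a \emph{counterexample}, that is, an $x$ with $\Phi'(x)=1$ and $e(x)=0$. Let $w$ be the sum of the two weights, $t$ the total number of atoms, $k\ge1$ a least upper bound on the numbers of colors, and $q=3kt$. Then $k\le\log\log w$ and $t\le4(\log w)^{1/\log K}$. For large $K$ we can therefore afford time $2^{O(q^4)}w^{O(1)}$.

Form the cells of the following list: the tests of $\Phi'$, the $x$-parts of the tests of $\Phi$, and the 2-CNFs obtained by putting $y=0$ in the matching atoms of $\Phi'$ and $\Phi$. There are $w^{O(1)}$ cells, and $\Phi'$ is constant on each. Fix a nonempty cell on which $\Phi'$ is true. Call a matching atom and its groups \emph{live} if the cell requires its 2-CNF to hold; groups of different atoms are regarded as different. The ordinary part of the cell is then a term together with the live 2-CNFs. Say that an assignment \emph{meets} a group if it makes a variable of that group true. A point of the cell meets at most $q$ live groups.

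For $x$ in the cell, a matching atom of $\Phi$ is true at $(x,y^\circ)$ exactly when it is live, it is true at $(0,y^\circ)$, and $x$ meets none of its at most $3k$ groups met by $y^\circ$. Run through all $y^\circ$ and all sets of matching atoms whose truth would make $\Phi$ true. By \eqref{eq: min}, this yields a list $\mathcal R$ of $w^{O(1)}$ sets, each of at most $q$ live groups, such that $x$ is a counterexample exactly when it meets a group from every $R\in\mathcal R$.

Now grow a set $F$ of groups from $\emptyset$. While $|F|<q$ and some $R\in\mathcal R$ is disjoint from $F$, branch on the group of $R$ to be added. At most $q^q$ branches end with an $F$ that intersects every $R$. Every counterexample meets all groups of one such $F$, as we see by always adding a group that it meets. Conversely, every point of the cell that meets all groups of such an $F$ is a counterexample.

It remains to look for such a point when $F$ is given. Call a variable of $x$ \emph{available} if it is true in some point of the cell; this is a 2-SAT question. Since the live 2-CNFs only forbid pairs of true variables, available ordinary variables can be true together exactly when no two share a live group. Try every partition $F_1,\dots,F_p$ of $F$. We need available variables $u_1,\dots,u_p$, no two sharing a live group, with $u_i$ in all groups of $F_i$.

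We shrink the list of candidates for $u_i$ by Monien's method of representative families~\cite{Mon}. Build a tree of depth at most $q^2$ whose nodes carry sets $Z$ of groups, with $Z=\emptyset$ at the root. A node stores one candidate lying in no group of $Z$, if there is one. It has a child $Z\cup\{g\}$ for each of the at most $q$ live groups $g$ containing that candidate.

Given a solution, the variables $u_j$ with $j\ne i$ occupy at most $q^2$ live groups. Descend from the root, always adding an occupied group that contains the stored candidate. Each node visited stores a candidate, since $u_i$ qualifies. The descent therefore stops at a candidate in no occupied group, and this candidate can replace $u_i$. So it suffices to try the stored candidates, in at most $(q+1)^{q^3}$ combinations.
\end{proof}

The next family separates the weaker queries. A \emph{hidden point} is a CNF with $n$ variables and exactly one model. It is \emph{inflated} if $n$ unused variables are added to its variable set. By Theorem~\ref{thm: vv}, hidden points make ME intractable. Inflated hidden points make CE intractable, and their negations make IM intractable, since either query reveals the model bit by bit.

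\begin{lemma}\label{lem: hidden}
Consider chains that apply \textup{SFO} and \textup{$\neg$C} to a hidden point or its negation, or apply only forgetting to its negation. Each is equivalent to $\tau_S$ or $\neg\tau_S$, where the term $\tau_S$ fixes a set $S$ of variables as in the hidden model. The set $S$ and the sign can be read from the chain. The following take polynomial time:
\begin{enumerate}[label=(\alph*)]
\item evaluation, \textup{CO}, \textup{VA} and \textup{CT};
\item \textup{IM} for $\tau_S$ and \textup{CE} for $\neg\tau_S$;
\item \textup{EQ} against a chain of the same generator or of a basic leaf;
\item \textup{ME}, if the generator is inflated and variables are forgotten one at a time.
\end{enumerate}
\end{lemma}
\begin{proof}
Forgetting $z\in S$ turns $\tau_S$ into $\tau_{S\setminus\{z\}}$, and turns $\neg\tau_S$ into $\tau_\emptyset=1$. This gives the stated form, and with it CO, VA and CT. A chain is evaluated by unfolding. If it uses FO, it is equivalent to its leaf or to $1$.

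For (b), a consistent term implies $\tau_S$ exactly when it assigns all of $S$ and $\tau_S$ is true on these values. The CE test is the same test. For (c), two chains of one generator are equivalent exactly when their sets and signs agree. To compare $\tau_S$ with a term, clause or truth table, check that the latter is equivalent to a term on $S$ and evaluate $\tau_S$ on its model. For $\neg\tau_S$, negate both sides. In (d), a consistent chain has at most $2n$ variables and at least $2^{n-d}\ge2^n/w$ models, so exhaustive search is fast enough.
\end{proof}

We can now choose the generators. We start with rows that have no binary operation.

\begin{thm}\label{thm: unary}
If $\Sigma$ is admissible and contains neither \textup{$\wedge$BC} nor \textup{$\vee$BC}, then some $L(\Sigma,\mathcal G)$ supports exactly the queries in $\Sigma$.
\end{thm}
\begin{proof}
Let $\mathcal G$ contain
\begin{itemize}
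\item all CNFs if CO $\notin\Sigma$, and all DNFs if VA $\notin\Sigma$;
\item the hidden points if CO $\in\Sigma$ and CE $\notin\Sigma$, inflated exactly when ME $\in\Sigma$;
\item the negations of inflated hidden points if VA $\in\Sigma$ and IM $\notin\Sigma$;
\item the parity pairs if EQ $\notin\Sigma$, the read-once pairs if SE $\notin\Sigma$, and the matching functions if CT $\notin\Sigma$.
\end{itemize}
Then every query outside $\Sigma$ is intractable. Every sentence is a chain. We first check the queries in $\Sigma$ that concern one sentence.

Chains of basic leaves and standard generators translate into \textbf{TEST} by Lemmas~\ref{lem: test} and~\ref{lem: translate}. If CNFs are present and $\Sigma$ has a query, then its queries are among VA and IM, and FO, $\neg$C $\notin\Sigma$. The chains of CNFs then translate into $\neg\mathbf{AFF}[\vee]$. If DNFs are present and $\Sigma$ has a query, then its queries are among CO, ME and CE, and $\neg$C $\notin\Sigma$. The chains of DNFs then translate into $\mathbf{AFF}[\vee]$.

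If hidden points are present, then CD, FO $\notin\Sigma$, and IM $\in\Sigma$ forces $\neg$C $\notin\Sigma$. If their negations are present, then CD $\notin\Sigma$, and each of CE and FO forces $\neg$C $\notin\Sigma$. In both cases Lemma~\ref{lem: hidden} supplies the required algorithms.

For a monotone or antitone function, forgetting is a special case of conditioning. So the chains of the last three families are restrictions or negated restrictions. They support CE and IM by evaluation at an extreme point of a subcube. For parity pairs they support CT by Lemma~\ref{lem: eq}, and for read-once pairs by a bottom-up count.

Now consider EQ and SE. Two chains that both translate into \textbf{TEST} are compared there. For chains on disjoint variables, both queries reduce to CO and VA. The chain of a basic leaf has a small CNF and a small DNF, so it can be compared with any chain that supports CE and IM. Hidden points and their negations occur only if SE $\notin\Sigma$, and Lemma~\ref{lem: hidden}(c) covers them.

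This leaves two chains from the same read-once pair, where only EQ may be required, or from the same matching function. Entailment between a monotone and an antitone function is decided at the all-zero or the all-one vector. If the two chains have the same direction, we may assume that neither is negated. For matching functions we then compare two 2-CNFs. For read-once formulas we eliminate constants and merge adjacent equal connectives. The resulting formula is unique up to the order of arguments~\cite[Chapter~10]{CH}, which gives EQ.
\end{proof}

\begin{thm}\label{thm: binary}
If $\Sigma\ne\Sigma^*$ is admissible and contains \textup{$\wedge$BC} or \textup{$\vee$BC}, then some $L(\Sigma,\mathcal G)$ supports exactly the queries in $\Sigma$.
\end{thm}
\begin{proof}
\emph{Case 1: CE, IM $\in\Sigma$.} Then $\wedge$C, $\vee$C $\notin\Sigma$, and there are three possibilities.
\begin{itemize}
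\item If CT $\in\Sigma$, then $\Sigma$ contains all queries. Take $\mathcal G=\emptyset$ and translate into \textbf{TEST}.
\item If SE $\in\Sigma$ and CT $\notin\Sigma$, take the matching functions. When FO $\notin\Sigma$, use Lemma~\ref{lem: test}(b). When FO $\in\Sigma$, we have $\neg$C $\notin\Sigma$ because $\Sigma\ne\Sigma^*$, and Lemma~\ref{lem: antitone} gives SE.
\item If SE $\notin\Sigma$, then EQ, CT, $\neg$C $\notin\Sigma$. Take the read-once pairs. Lemma~\ref{lem: antitone} gives CE and IM. SE is intractable, and so are EQ and CT by (R5).
\end{itemize}
In the other cases CE or IM is missing from $\Sigma$ and will be intractable. By (R1) and (R5), the same then holds for EQ, SE and CT.

\emph{Case 2: CO $\in\Sigma$ and CE $\notin\Sigma$.} The transformations are among SFO, $\vee$BC and $\vee$C. Take the hidden points, inflated exactly when ME $\in\Sigma$, and add all DNFs if VA $\notin\Sigma$. The missing queries are then intractable. An expression is the disjunction of its chains, so it inherits CO and, when required, ME from them.

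If VA $\in\Sigma$, then IM $\in\Sigma$ and $\vee$C $\notin\Sigma$, and we must test whether a term $\gamma$ implies $e$. Write $e\equiv e_0\vee\tau_1\vee\dots\vee\tau_t$. Here the $\tau_i$ are the chains of hidden points, $t\le2^d$, and $e_0$ is $e$ with those leaves replaced by $0$. Translate $\gamma\wedge\neg e_0$ into \textbf{TEST}. For every nonempty cell on which it is true, we must check that the ordinary part of the cell, a term $\gamma'$, implies $\bigvee_i\tau_i$.

Delete every $\tau_i$ with at least $t$ variables outside $\gamma'$. This does not change the answer. Indeed, falsifying the other terms requires fixing at most one variable in each, and the deleted terms can then be falsified one at a time using unassigned variables. The terms that remain have at most $t^2\le\log w$ variables outside $\gamma'$, and we try all their values.

\emph{Case 3: VA $\in\Sigma$ and IM $\notin\Sigma$.} The transformations are among SFO, $\wedge$BC and $\wedge$C. Take the \emph{guarded DNFs} $z_1\wedge\dots\wedge z_n\wedge\psi$, where $\psi$ is a DNF in $n$ other variables. They make IM intractable. If CO $\notin\Sigma$, add all CNFs. Otherwise CE $\in\Sigma$ and $\wedge$C $\notin\Sigma$, and translation into $\mathbf{AFF}[\vee]$ gives CE.

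It remains to test validity. If some guarded leaf has $n>d$, then its chain implies some $z_i$, so $e$ is not valid. Otherwise every guarded leaf has at most $2d$ variables. Write all other leaves in $\neg\mathbf{AFF}[\vee]$, unfold $e$, and distribute disjunctions over conjunctions, keeping the guarded leaves intact. A conjunction node adds the numbers of conjuncts, and an SFO node squares that number. We therefore obtain a conjunction of $w^{O(1)}$ disjunctions, each with at most $2^d$ members. In one disjunction the guarded leaves have at most $2d\cdot2^d\le\log w$ variables. We test its validity by trying all their values and applying Gaussian elimination to the other members.

\emph{Case 4: none of the above.} The set of queries is empty, \{CO, ME, CE\} or \{VA, IM\}. Take all CNFs if CO $\notin\Sigma$ and all DNFs if VA $\notin\Sigma$. For the second set, $\neg$C and $\wedge$C are absent, and we translate into $\mathbf{AFF}[\vee]$. For the third, $\neg$C, $\vee$C and FO are absent, and we translate into $\neg\mathbf{AFF}[\vee]$.
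\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Choose $\mathcal G$ by Theorem~\ref{thm: unary} or Theorem~\ref{thm: binary}. Then $L(\Sigma,\mathcal G)$ is a language that supports exactly the queries in $\Sigma$. It supports the transformations in $\Sigma$ by construction, and no others by Theorem~\ref{thm: trans}.
\end{proof}

\section{Conclusions}

Under rETH, languages in the sense of Definition~\ref{dfn: lang} have either 295 or 296 different rows. With one possible exception, every dependency among the sixteen operations follows from the elementary rules (R1)--(R7). In particular, no set of queries forces conditioning. The row of \textbf{BNN} is now complete, and negation is its only standard transformation.

We have not decided whether $\Sigma^*$ is a row, that is, whether a language can support forgetting, bounded conjunction and negation without supporting model counting. An unconditional proof that it cannot would show that P=NP makes all of \#P computable in polynomial time, because \textbf{NNF} supports these three transformations when P=NP. It would also be interesting to know which rows survive when languages must be closed under renaming of variables or must have efficiently recognizable sentences, and whether rETH can be weakened to P $\ne$ NP.

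\end{document}
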